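# A short proof of local quadratic convergence of sequential quadratically-constrained quadratic-programming type methods at nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Fernández and Solodov (Comput. Optim. Appl. 39, 143–160, 2008) on the sequential quadratically-constrained quadratic-programming method for variational problems. The assumptions are theirs: local Lipschitz continuity of the derivatives used by the method, the linear independence constraint qualification, strict complementarity, and a second-order condition of either sign. Near the solution, one contraction inequality shows that the subproblem is solvable, that its solution closest to the current iterate is unique together with its multiplier, and that the new primal-dual error is at most a constant times the square of the current primal error. Local quadratic convergence of both the primal-dual and the primal sequence follows. Only Taylor's formula and the contraction principle are used. We also condense the proof of the accompanying Dennis-Moré type criterion.

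**Keywords** Quadratically constrained quadratic programming · Karush-Kuhn-Tucker system · Variational inequality · Quadratic convergence · Contraction principle

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ be mappings, whose smoothness is specified in the theorems below, and let $D=\{x\mid g(x)\le 0\}$. We are interested in the variational problem

$$\text{find } x\in D \ \text{ such that }\ \langle F(x),d\rangle\ge 0\quad\forall d\in \mathcal T(x;D), \tag{1}$$

where $\mathcal T$ stands for the tangent cone. If $F=f'$, this is the problem of finding a stationary point of $f$ on $D$.

With a point $x$ we associate the Taylor models $F_x$ of $F$ and $q_x=(q_{x,1},\dots,q_{x,m})$ of $g$:

$$\begin{aligned}F_x(y)&=F(x)+F'(x)(y-x),\\ q_{x,i}(y)&=g_i(x)+\langle g_i'(x),y-x\rangle+\tfrac12\langle g_i''(x)(y-x),y-x\rangle .\end{aligned} \tag{2}$$

Put $D_x=\{y\mid q_x(y)\le0\}$. At the iterate $x=x^k$, the method of Fernández and Solodov [5] obtains $x^{k+1}$ from the subproblem

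$$\text{find } y\in D_x \ \text{ such that }\ \langle F_x(y),d\rangle\ge 0\quad\forall d\in \mathcal T(y;D_x). \tag{3}$$

For $F=f'$ this is the sequential quadratically-constrained quadratic-programming method (SQCQP) [1, 7, 16].

We first recall the known local results. For optimization problems, Anitescu [1] proved primal superlinear convergence of a trust-region version under the Mangasarian-Fromovitz constraint qualification and quadratic growth. Fukushima, Luo and Tseng [7] obtained a quadratic primal-dual rate for convex problems satisfying the Slater condition and a strong second-order condition. The main theorem of [5] gives a quadratic primal-dual rate for (1), without convexity or monotonicity. It assumes locally Lipschitz $F'$ and $g''$, the linear independence constraint qualification (LICQ), strict complementarity and a second-order sufficiency condition (SOSC), and it selects the subproblem solution closest to $x^k$. Its proof constructs the iterates by Clarke's implicit function theorem. It then passes to the active constraints, rewrites the step as a perturbed Newton step, and absorbs a perturbation that depends on the new iterate.

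Later analyses go through general theories. Izmailov and Solodov [9, 10] treat SQCQP as an inexact Josephy-Newton method. For optimization problems, their result needs only uniqueness of the multiplier and the usual (positive) second-order sufficient condition. It rests on an error bound for the Karush-Kuhn-Tucker (KKT) system, a separate solvability result for subproblems, and an abstract convergence theorem. One can also combine Robinson's strong regularity [15] with an abstract Newton scheme such as those of [8, 11]. The recent elementary treatment of ordinary SQP in [13] likewise relies on a sensitivity theorem. Such results describe solutions that are near in the *primal-dual* space. The rule in [5] measures *primal* distance only, so a further argument must exclude a closer solution with a distant multiplier.

Here we prove the theorem of [5] in full without any of these tools, using two observations. First, the subproblem equations are quadratic in the primal variable and affine in the multiplier. The difference of their values at two points is therefore given exactly by an explicit matrix, and *one of the two multipliers does not appear in that matrix*. This yields a contraction inequality in which that multiplier is unrestricted. Second, the solution $(\bar x,\bar\mu)$ of the original problem satisfies the subproblem equations up to $O(\|x^k-\bar x\|^2)$. We can thus look for the new iterate directly in a ball of that size around the solution. Existence, the rate and the identification of the closest solution then come from the same inequality. Under the same assumptions, the primal rate is also seen to be quadratic, whereas [5] obtains a superlinear primal rate from a second theorem.

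Several ingredients are classical. The product form of the KKT equations and the nonsingularity of its Jacobian go back to Fiacco and McCormick [6], and we verify nonsingularity as in [5]. Robinson [14] derived convergence rates from residuals of these equations. A fixed-point argument centered at the solution was used for Newton's method by Dontchev [3]. Exact difference matrices are known as slopes, see, e.g., [12]. Our contribution is the choice of a slope that omits one multiplier, and the resulting reduction of the whole theorem to one application of the contraction principle.

As for notation, vector norms are Euclidean and matrix norms are the induced ones. By $B(a,r)$ we mean the closed ball with center $a$ and radius $r\ge0$. The identity matrix is $E$, and $\operatorname{diag}(a)$ is the diagonal matrix with diagonal $a$. The Jacobian $g'(x)$ has rows $g_i'(x)^\top$, and $q_x'(y)$ is the Jacobian of $q_x$ with respect to $y$. We write $a^k=o(b_k)$ if $\|a^k\|\le t_kb_k$ for all large $k$, with $t_k\to0$. All rates are Q-rates. Apart from calculus, the main proof needs only Banach's contraction principle.

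**Theorem 1** *Let $S\subset\mathbb R^p$ be nonempty and closed, and let $T:S\to S$ satisfy $\|T(z)-T(w)\|\le\frac12\|z-w\|$ for all $z,w\in S$. Then $T$ has a fixed point in $S$.*

## 2 Primal-dual quadratic convergence

As in [5], the result is formulated for the KKT systems. That of problem (1) is

$$F(x)+g'(x)^\top\mu=0,\qquad \operatorname{diag}(\mu)\,g(x)=0,\qquad g(x)\le0,\qquad\mu\ge0. \tag{4}$$

That of subproblem (3), in the unknowns $(y,\mu)\in\mathbb R^n\times\mathbb R^m$, is

$$F_x(y)+q_x'(y)^\top\mu=0,\qquad \operatorname{diag}(\mu)\,q_x(y)=0,\qquad q_x(y)\le0,\qquad\mu\ge0. \tag{5}$$

For $x=x^k$, this is the mixed complementarity problem (8–11) of [5].

Fix a solution $\bar z=(\bar x,\bar\mu)$ of (4), and let $I=\{i\mid g_i(\bar x)=0\}$. Define

$$W(x,\mu)=F'(x)+\sum_{i=1}^m\mu_ig_i''(x),\qquad \bar W=W(\bar x,\bar\mu),$$

and the critical cone

$$K=\{d\in\mathbb R^n\mid \langle g_i'(\bar x),d\rangle\le0\ \text{ for } i\in I,\ \text{ with equality if }\bar\mu_i>0\}.$$

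LICQ, SOSC and strict complementarity are, respectively, the conditions

$$g_i'(\bar x),\ i\in I,\ \text{ are linearly independent}, \tag{6}$$

$$\langle \bar Wd,d\rangle\ne0\quad\forall d\in K\setminus\{0\}, \tag{7}$$

$$\bar\mu_i>0\quad\forall i\in I. \tag{8}$$

The matrix $\bar W$ need not be symmetric, and either sign is allowed in (7).

The following statement is [5, Theorem 2], with estimate (9) and the primal rate added.

**Theorem 2** *Let $\bar z=(\bar x,\bar\mu)$ solve (4). Assume that $F'$ and $g''$ exist and are Lipschitz continuous near $\bar x$, and that (6)–(8) hold.*

*Then there are $\delta,C>0$ such that, for every $x\in U:=B(\bar x,\delta)$, system (5) has a solution $z^+=(x^+,\mu^+)$ with*

$$\|z^+-\bar z\|\le C\|x-\bar x\|^2\le\tfrac12\|x-\bar x\|, \tag{9}$$

*and every other solution $(y,\mu)$ of (5) satisfies $\|y-x\|>\|x^+-x\|$.*

*Consequently, let $x^0\in U$, and for each $k\ge0$ let $(x^{k+1},\mu^{k+1})$ be a solution of (5) with $x=x^k$ whose primal part is closest to $x^k$. This rule defines a unique sequence, which remains in $U\times V$, where $V:=B(\bar\mu,\delta)$, and converges quadratically to $(\bar x,\bar\mu)$. The sequence $\{x^k\}$ converges quadratically to $\bar x$ as well.*

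*Proof* The equations in (5) read $\Phi_x(y,\mu)=0$, where

$$\Phi_x(y,\mu)=\begin{pmatrix}F_x(y)+q_x'(y)^\top\mu\\ \operatorname{diag}(\mu)\,q_x(y)\end{pmatrix}.$$

For any $z=(y,\mu)$ and $w=(u,\lambda)$ we have the identity

$$\Phi_x(z)-\Phi_x(w)=A(x,y,w)(z-w),\qquad A(x,y,w)=\begin{pmatrix}W(x,\lambda)&q_x'(y)^\top\\ \operatorname{diag}(\lambda)\,q_x'\!\left(\frac{y+u}{2}\right)&\operatorname{diag}(q_x(y))\end{pmatrix}. \tag{10}$$

To check it, move from $(u,\lambda)$ to $(y,\lambda)$ and then to $(y,\mu)$. The first move gives the first block column, because $F_x$ and $q_x'$ are affine and the quadratic mapping $q_x$ satisfies $q_x(y)-q_x(u)=q_x'(\frac{y+u}2)(y-u)$. The second move gives the second block column, because $\Phi_x(y,\cdot)$ is affine. Observe that $A$ is continuous and does not involve $\mu$.

The matrix $M=A(\bar x,\bar x,\bar z)$ is nonsingular. Indeed, $M(d,\eta)=0$ means that

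$$\bar Wd+\sum_{i=1}^m\eta_ig_i'(\bar x)=0,\qquad \bar\mu_i\langle g_i'(\bar x),d\rangle+\eta_ig_i(\bar x)=0,\quad i=1,\dots,m.$$

By (4) and (8), the last $m$ equations give $\eta_i=0$ for $i\notin I$ and $\langle g_i'(\bar x),d\rangle=0$ for $i\in I$. Hence $d\in K$, and the inner product of the first equation with $d$ gives $\langle\bar Wd,d\rangle=0$. So $d=0$ by (7), and then $\eta=0$ by (6).

Let $T_x(z)=z-M^{-1}\Phi_x(z)$, so that the fixed points of $T_x$ are the zeros of $\Phi_x$. There are $r,C>0$ such that, for all $x\in B(\bar x,r)$, $w=(u,\lambda)\in B(\bar z,r)$ and $z=(y,\mu)\in B(\bar x,r)\times\mathbb R^m$,

$$\|T_x(z)-T_x(w)\|\le\tfrac12\|z-w\|, \tag{11}$$

$$\|T_x(\bar z)-\bar z\|\le\tfrac C2\|x-\bar x\|^2, \tag{12}$$

$$\lambda_i>0\ \ \forall i\in I,\qquad q_{x,i}(u)<0\ \ \forall i\notin I. \tag{13}$$

Here (11) follows from (10), since $\|E-M^{-1}A(x,y,w)\|\le\frac12$ for small $r$. For (12), Taylor's formula and the Lipschitz continuity of $F'$ and $g''$ show that $F_x(\bar x)$, $q_x(\bar x)$ and $q_x'(\bar x)$ differ from $F(\bar x)$, $g(\bar x)$ and $g'(\bar x)$ by $O(\|x-\bar x\|^2)$. As $\bar z$ solves (4), this gives $\Phi_x(\bar z)=O(\|x-\bar x\|^2)$. Finally, (13) holds by (8) and continuity.

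Take $\delta=\min\{r/3,\,1/(2C)\}$ and $x\in B(\bar x,\delta)$. Put $\rho=C\|x-\bar x\|^2$, so that $\rho\le\frac12\|x-\bar x\|\le\delta$. By (11) and (12),

$$\|T_x(z)-\bar z\|\le\tfrac12\|z-\bar z\|+\tfrac12\rho\le\rho\qquad\forall z\in B(\bar z,\rho).$$

By (11) and Theorem 1, $T_x$ has a fixed point $z^+=(x^+,\mu^+)$ in $B(\bar z,\rho)$, and this point satisfies (9). In each product $\mu_i^+q_{x,i}(x^+)=0$, one factor is nonzero and has the required sign by (13), so the other vanishes. Thus $z^+$ solves (5).

Now let $z=(y,\mu)$ be any solution of (5) with $\|y-x\|\le\|x^+-x\|$. Then

$$\|y-\bar x\|\le\|x^+-x\|+\|x-\bar x\|\le\rho+2\delta\le r.$$

Hence (11) applies to the fixed points $z$ and $w=z^+$, whatever $\mu$ is. It gives $\|z-z^+\|\le\frac12\|z-z^+\|$, that is, $z=z^+$.

The rule therefore selects exactly $z^+$, which lies in $U\times V$ by (9). By induction, the sequence is uniquely defined and remains in $U\times V$. By (9), it converges to $\bar z$, and

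$$\|x^{k+1}-\bar x\|\le\|(x^{k+1},\mu^{k+1})-\bar z\|\le C\|x^k-\bar x\|^2\le C\|(x^k,\mu^k)-\bar z\|^2\qquad\forall k\ge1.$$

This gives both rates. □

## 3 Primal superlinear convergence

In general, a quadratic primal-dual rate does not imply a superlinear primal one; see [17] for an example involving stabilized SQP. In the setting of Theorem 2, estimate (9) settles the primal rate. For approximate derivatives, [5] gives a criterion of Dennis-Moré type, later sharpened for optimization problems in [4]. We include it for completeness. This section is independent of Theorem 2, and its proof is that of [5], arranged so that one expansion serves both implications.

Let $H_k$ and $G_{i,k}$ be matrices that replace $F'(x^k)$ and $g_i''(x^k)$. Write $d^k=x^{k+1}-x^k$ and

$$W_k=H_k+\sum_{i=1}^m\mu_i^{k+1}G_{i,k},\qquad \Gamma_{i,k}=g_i(x^k)+\langle g_i'(x^k),d^k\rangle+\tfrac12\langle G_{i,k}d^k,d^k\rangle .$$

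The iteration becomes

$$F(x^k)+g'(x^k)^\top\mu^{k+1}+W_kd^k=0, \tag{14}$$

$$\Gamma_{i,k}\le0,\qquad\mu_i^{k+1}\ge0,\qquad\mu_i^{k+1}\Gamma_{i,k}=0,\qquad i=1,\dots,m. \tag{15}$$

Let $P_K$ be the projection onto the closed convex cone $K$. We use three standard facts: $P_K$ is nonexpansive; $P_K[a]=0$ if $\langle a,v\rangle\le0$ for all $v\in K$; and $\langle a,v\rangle\le\langle P_K[a],v\rangle$ for all $a\in\mathbb R^n$ and $v\in K$.

**Theorem 3** ([5, Theorem 3]) *Let $(\bar x,\bar\mu)$ solve (4), with $F$ differentiable and $g$ twice differentiable near $\bar x$. Let $\{(x^k,\mu^k)\}$ satisfy (14)–(15) with uniformly bounded $G_{i,k}$ and converge to $(\bar x,\bar\mu)$. Put $s^k=(\bar W-W_k)d^k$.*

*If the convergence of $\{x^k\}$ is superlinear, then $P_K[s^k]=o(\|d^k\|)$.*

*Conversely, assume (6), and let $\sigma\in\{1,-1\}$ and $t>0$ be such that $\sigma\langle\bar Wd,d\rangle\ge t\|d\|^2$ for all $d\in K$. If $P_K[\sigma s^k]=o(\|d^k\|)$, then the convergence of $\{x^k\}$ is superlinear.*

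*Proof* Put $e^k=x^k-\bar x$ and $p^k=g'(\bar x)^\top(\mu^{k+1}-\bar\mu)$. By (4), differentiability at $\bar x$ and $\mu^{k+1}\to\bar\mu$,

$$F(x^k)+g'(x^k)^\top\mu^{k+1}=\bar We^k+p^k+o(\|e^k\|).$$

Hence (14) gives

$$s^k=\bar We^{k+1}+p^k+o(\|e^k\|). \tag{16}$$

Since $\Gamma_{i,k}\to g_i(\bar x)$ and $\mu^{k+1}\to\bar\mu$, conditions (15) imply for large $k$ that $\mu_i^{k+1}=0$ if $i\notin I$, and that $\Gamma_{i,k}=0$ if $\bar\mu_i>0$. In particular,

$$\langle p^k,v\rangle=\sum_{i\in I}\mu_i^{k+1}\langle g_i'(\bar x),v\rangle\le0\qquad\forall v\in K, \tag{17}$$

so $P_K[p^k]=0$.

Suppose that $e^{k+1}=o(\|e^k\|)$. Then $\|e^k\|\le2\|d^k\|$ for large $k$, and (16) yields $\|P_K[s^k]\|\le\|s^k-p^k\|=o(\|d^k\|)$.

For the converse, let $\varepsilon_k=\|e^k\|+\|e^{k+1}\|\ge\|d^k\|$. For $i\in I$ we have $\Gamma_{i,k}=\langle g_i'(\bar x),e^{k+1}\rangle+o(\varepsilon_k)$. By (6), there are vectors $v^k=e^{k+1}+o(\varepsilon_k)$ with $\langle g_i'(\bar x),v^k\rangle=\Gamma_{i,k}$ for all $i\in I$. For large $k$ we then have $v^k\in K$, and $\langle p^k,v^k\rangle=0$ by (15) and (17). Using (16),

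$$t\|v^k\|^2\le\sigma\langle\bar Wv^k,v^k\rangle=\langle\sigma s^k,v^k\rangle+o(\varepsilon_k)\|v^k\|\le\big(\|P_K[\sigma s^k]\|+o(\varepsilon_k)\big)\|v^k\|.$$

Thus $v^k=o(\varepsilon_k)$. It follows that $e^{k+1}=o(\|e^k\|+\|e^{k+1}\|)$, and hence $e^{k+1}=o(\|e^k\|)$. □

## 4 Concluding remarks

The local convergence theorem of [5] has been derived, under its original assumptions, from identity (10) and one application of the contraction principle. The same argument gives a quadratic primal rate.

Conditions (6)–(8) entered the proof of Theorem 2 only through the nonsingularity of $M$ and through (13). Nonsingularity of $M$ itself implies (8), because an index with $\bar\mu_i=g_i(\bar x)=0$ produces a zero row. So Theorem 2 remains true if (6)–(8) are replaced by the nonsingularity of $M$.

With the two-sided condition (7), strict complementarity cannot simply be omitted. This is shown by an example of the kind known for the Josephy-Newton method [2, 10]. Take $n=m=1$, $F(x)=x^2-x$, $g(x)=-x$ and $\bar z=(0,0)$. Then (6) and (7) hold. But (5) requires $y\ge0$ and $\mu=(2x-1)y-x^2\ge0$, which is impossible for $0<|x|<\frac12$. For optimization problems with the positive sign in (7), results without strict complementarity are given in [9]; the proof above does not cover them.

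## References

1. Anitescu, M.: A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. SIAM J. Optim. **12**, 949–978 (2002)
2. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. **29**, 161–186 (1994)
3. Dontchev, A.L.: Local convergence of the Newton method for generalized equations. C. R. Acad. Sci. Paris Sér. I Math. **322**, 327–331 (1996)
4. Fernández, D., Izmailov, A.F., Solodov, M.V.: Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J. Optim. **20**, 3312–3334 (2010)
5. Fernández, D., Solodov, M.: On local convergence of sequential quadratically-constrained quadratic-programming type methods, with an extension to variational problems. Comput. Optim. Appl. **39**, 143–160 (2008)
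6. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York (1968)
7. Fukushima, M., Luo, Z.-Q., Tseng, P.: A sequential quadratically constrained quadratic programming method for differentiable convex minimization. SIAM J. Optim. **13**, 1098–1119 (2003)
8. Izmailov, A.F., Kurennoy, A.S.: Abstract Newtonian frameworks and their applications. SIAM J. Optim. **23**, 2369–2396 (2013)
9. Izmailov, A.F., Solodov, M.V.: Inexact Josephy-Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization. Comput. Optim. Appl. **46**, 347–368 (2010)
10. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
11. Klatte, D., Kummer, B.: Approximations and generalized Newton methods. Math. Program. **168**, 673–716 (2018)
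12. Krawczyk, R., Neumaier, A.: Interval slopes for rational functions and associated centered forms. SIAM J. Numer. Anal. **22**, 604–616 (1985)
13. Nurkanović, A.: Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192 (2026)
14. Robinson, S.M.: Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms. Math. Program. **7**, 1–16 (1974)
15. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
16. Solodov, M.V.: On the sequential quadratically constrained quadratic programming methods. Math. Oper. Res. **29**, 64–79 (2004)
17. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
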